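\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\sa}{\mathtt{a}}
\newcommand{\sbb}{\mathtt{b}}

\title{{\large A Short Proof That}\\
Learning Edit Costs from Fixed Scripts Can Increase the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Good Edit Similarity Learning Optimizes Along Fixed Edit Scripts}

\citet[Theorem~3]{Supp} showed that good edit similarity learning (GESL), a method of
\citet{Bellet}, can return edit costs that are worse than the ones it started from. We give a
proof of this theorem in which the learning problem never has to be solved. The definitions
are those of \citet{Supp} and \citet{ICML}.

Let $\X$ be a finite alphabet and let $-$ be a gap symbol. A \emph{cost function}
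$c : (\X \cup \{-\})^2 \to [0,\infty)$ charges $c(x,y)$ for replacing a node label $x$ by $y$,
$c(x,-)$ for deleting a node labeled $x$, and $c(-,y)$ for inserting a node labeled $y$. It is
a \emph{pseudo-metric} if it is symmetric, vanishes on the diagonal, and satisfies the triangle
inequality. The \emph{tree edit distance} $d_c(\bar x,\bar y)$ is the least total cost of an
edit script that turns the tree $\bar x$ into the tree $\bar y$.

GESL receives positive pairs of trees $P$, negative pairs $N$, a default cost function $c_0$,
and a regularization constant $\beta > 0$. For each pair it fixes a script that is cheapest under
$c_0$. Every node takes part in one replacement, deletion, or insertion of this script, an
unchanged node being replaced by itself. The \emph{pseudo edit distance}
$\tilde d_c(\bar x,\bar y)$ is the cost of the fixed script under $c$, so that
$\tilde d_{c_0} = d_{c_0}$. Write $L = \log(2)$ and $[t]_+ = \max\{t,0\}$. For a margin
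$\eta \in [0,L]$, the loss is
\[
E(d_c,P,N) = \beta \lVert c \rVert^2
+ \sum_{(\bar x,\bar y) \in P} [d_c(\bar x,\bar y) - \eta]_+
+ \sum_{(\bar x,\bar y) \in N} [L + \eta - d_c(\bar x,\bar y)]_+ ,
\]
where $\lVert c \rVert^2$ is the sum of the squares of all entries of $c$. The same formula with
$\tilde d_c$ in place of $d_c$ defines $E(\tilde d_c,P,N)$. We omit the arguments $P$ and $N$ from
now on. GESL returns a pair $(c_1,\eta)$ that minimizes $E(\tilde d_c)$. A minimizer exists because
the loss is continuous and at least $\beta \lVert c \rVert^2$.

\section{Two Single-Node Trees Suffice to Increase the Loss}

\begin{thm}[{\citealp[Theorem~3]{Supp}}]
One can choose $\X$, $P$, $N$, $c_0$, and $\beta$ so that the output $c_1$ of GESL fails to be a
pseudo-metric and satisfies both
\[
E(d_{c_1}) > E(\tilde d_{c_1}) \qquad \text{and} \qquad E(d_{c_1}) > E(d_{c_0}).
\]

\begin{proof}
Let $\X = \{\sa,\sbb\}$, regard both letters as single-node trees, and take
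\[
P = \{(\sa,\sa),(\sbb,\sbb)\}, \qquad N = \{(\sa,\sbb),(\sbb,\sa)\}, \qquad
0 < \beta < \frac{1}{3L}.
\]
Let $c_0$ be $0$ on the diagonal and $L$ in its six other entries. Let $(c_1,\eta)$ be any
minimizer of $E(\tilde d_c)$, and evaluate all losses at this margin.

Under $c_0$, a replacement costs at most $L$, whereas a deletion and an insertion together cost
$2L$. Each fixed script is therefore one replacement, and $\tilde d_c(x,y) = c(x,y)$ for
$x,y \in \X$. Thus the costs of deletions and insertions enter $E(\tilde d_c)$ only through
$\beta \lVert c \rVert^2$, so they are zero in $c_1$. Any tree can then be deleted and any other
inserted for free, which means $d_{c_1} = 0$. It follows that
\begin{equation}\label{eq:chain}
E(\tilde d_{c_1}) \;\le\; E(\tilde d_{c_0}) \;=\; E(d_{c_0}) \;=\; 6\beta L^2 + 2\eta
\;<\; 2L + 2\eta \;\le\; E(d_{c_1}).
\end{equation}
The first step is the optimality of $c_1$, and the last holds because each negative pair
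contributes $L + \eta$. This proves both inequalities.

If $c_1$ were a pseudo-metric, then $c_1(x,y) \le c_1(x,-) + c_1(-,y) = 0$ for all $x,y \in \X$.
We would have $\tilde d_{c_1} = 0 = d_{c_1}$, and the two ends of \eqref{eq:chain} would be equal,
a contradiction.
\end{proof}
\end{thm}

\paragraph{Remark (the earlier proof):}
The choice of $c_0$, and the idea of letting the regularizer create free edits that collapse
$d_{c_1}$, are due to \citet{Supp}, whose proof is the only earlier one known to us. That proof
uses three letters and the trees $\mathtt{1}(\mathtt{2})$, $\mathtt{2}$, $\mathtt{3}$,
$\mathtt{3}$, with $0 < \beta < 1/(5L)$. It lists eight pseudo edit distances, solves the resulting
quadratic program for a $4 \times 4$ cost matrix, finds a network of free edits through
intermediate trees, and evaluates the three losses one by one.

Two changes remove these steps. First, none of our fixed scripts contains a gap. All gap costs
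therefore vanish together, and the collapse follows whatever the other entries of $c_1$ are.
Second, optimality places the default loss between the other two losses. The single comparison
$6\beta L^2 < 2L$ then yields all three claims.

\paragraph{Remark (conventions):}
The proof is unaffected by the following choices in the setup.
\begin{description}
\item[Selection of pairs:] As in the earlier example, the pairs obey the rule of \citet{Bellet},
which matches each tree with its nearest neighbor in its own class and with the farthest tree
outside it. To see this, put two copies of $\sa$ in one class and two copies of $\sbb$ in the
other. If repeated pairs are counted separately, the strict step in \eqref{eq:chain} becomes
$6\beta L^2 + 4\eta < 4L + 4\eta$.

\item[Margin:] If each loss is evaluated at its own best margin, the chain reads
$E(\tilde d_{c_1}) \le E(d_{c_0}) = 6\beta L^2 < 2L \le E(d_{c_1})$. Learning then multiplies the
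loss by at least $1/(3\beta L)$, which is unbounded as $\beta \to 0$.

\item[Co-optimal scripts:] Each of our pairs admits only one choice of fixed script. Averaging over
all cheapest scripts, as \citet{ICML} propose, leaves the example unchanged.

\item[Dynamic programming:] Without the triangle inequality, the recurrence of \citet{ZS} can
exceed $d_c$. On single nodes it returns $\min\{c(x,y),\, c(x,-) + c(-,y)\}$, which equals
$d_c(x,y)$ for both $c = c_0$ and $c = c_1$. The theorem thus also holds for the distance computed
by that recurrence.
\end{description}

\paragraph{Remark (symmetry):}
In the earlier example, $c_1$ violates symmetry as well as the triangle inequality. The theorem
does not ask for this, but our argument also provides it. Take $N = \{(\sa,\sbb)\}$ and
$0 < \beta < 1/(6L)$. The proof goes through with the strict step $6\beta L^2 + \eta < L + \eta$.
Now $c(\sbb,\sa)$ occurs only in the regularizer, so $c_1(\sbb,\sa) = 0$, while
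$E(\tilde d_{c_1}) < L + \eta$ forces $c_1(\sa,\sbb) > 0$.

\end{document}
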